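# How Many Outliers Can DP-SGD Tolerate? A Tight Threshold for Smooth Convex Losses and Small Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained with differentially private SGD (DP-SGD) tend to assign a high loss to outliers and backdoor examples in their training data. The usual explanation is group privacy. That explanation disappears with the Gaussian noise, although the effect is observed with gradient clipping alone. We determine how many outliers DP-SGD tolerates in the worst case on smooth convex losses, for Poisson sampling and small step sizes. With $n$ clean examples, batch size $B$, $T$ steps, noise multiplier $\sigma$ and effective condition number $\kappa$, the threshold is

$$c^*=\frac{n}{B\sqrt T}\sqrt{\sigma^2+\frac B\kappa}.$$

Any $o(c^*)$ inserted examples leave the distribution of the model almost unchanged, up to a small displacement of the weights. This holds in every dimension, and even at $\sigma=0$. It extends to wide two-layer networks with smooth activations and a fixed output layer. Conversely, when training is long enough and weight decay is weak enough, the conclusion fails above $c^*$ for three-class softmax regression in four dimensions. An additional logarithmic factor then suffices for a backdoor whose examples have the lowest loss in the training set.

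## 1 Introduction

A novelty detector is trained on clean data and has to recognize later inputs that do not belong. An outlier detector has the harder task of recognizing such inputs after being trained on some of them. Backdoor poisoning is the adversarial version of this task. A common detector in both settings is the loss of the trained model, and it fails once the outliers are numerous enough to make the model fit them.

Du, Jia and Song [1] proposed to prevent this by training with DP-SGD [2], and asked how the noise should depend on the number $c$ of outliers. Their theorem uses group privacy and is informative only when $c\epsilon$ is below a constant. Their experiments suggest that another mechanism is at work. At a poisoning rate of 5%, clipping with no added noise lowered the success rate of a backdoor from 98.1% to 0.3%. Adding noise changed little.

The two standard tools give no guarantee for this algorithm, even on general smooth convex losses. Privacy accounting gives nothing at $\sigma=0$ once an outlier is likely to be sampled. Stability analysis [3] needs the average update to be a monotone function of the weights, and clipping can destroy that property.

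**Our contribution.** First, we prove that the randomness of the batches protects DP-SGD as much as extra Gaussian noise of variance $B/\kappa$ would (Theorem 1). The result assumes Poisson sampling, small steps, and smooth, nearly convex losses on the clean examples. The inserted examples are arbitrary. With no Gaussian noise, $E$ epochs tolerate on the order of $\sqrt{n/(\kappa E)}$ outliers. To our knowledge, no earlier guarantee for this algorithm and this class of losses covered one outlier after a few epochs, except with a factor exponential in the training time.

Second, we deduce that below the threshold, successful novelty detection implies successful outlier detection, for all outliers at once (Corollary 1). This covers a class of wide two-layer networks (Corollary 2). Our bound on negative curvature cannot be relaxed by more than a logarithmic factor (Proposition 1).

Finally, under explicit growth conditions on the parameters, we prove that both terms of the threshold are tight for softmax regression (Theorem 2). The attack is made possible by clipping: it fails on the same data if no gradient is clipped.

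## 2 Preliminary

**Definition 1 (Differential privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(S)\in\mathcal E]\le e^\epsilon\Pr[\mathcal A(S')\in\mathcal E]+\delta$ for all events $\mathcal E$ and all datasets $S,S'$ that differ by one inserted or deleted example.

**DP-SGD.** Let $l(w,z)$ be the loss of weights $w$ on an example $z$, and let $\mathrm{clip}_C(g)=g\min\{1,C/\|g\|\}$. From a fixed $w_0$, the algorithm performs $T$ steps

$$w_{t+1}=(1-\eta\lambda)w_t-\frac\eta B\Big(\sum_i b_{t,i}\,\mathrm{clip}_C\big(\nabla l(w_t,z_i)\big)+\sigma C\omega_t\Big).\tag{1}$$

The $b_{t,i}$ are Bernoulli($q$) variables and the $\omega_t$ are standard Gaussian vectors, all independent. Both the weight decay $\lambda$ and the noise multiplier $\sigma$ may be zero.

**Contamination.** The clean set $S$ has $n$ examples, and $q=B/n$. The adversary sees $S$ and inserts a multiset $U$ of $c$ examples. We write $w_T$ for the output on $S$ and $w_T'$ for the output on $S\cup U$. All hyperparameters, including $q$ and $B$, are the same in both runs.

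## 3 The connection between sampling noise and outlier detection

Clipping rescales a gradient without turning it. Any instability that it creates must therefore act through the weights of the individual examples. But these weights are already random, because the batches are. A small change in the weight of an example can be offset by a small change in its sampling probability, and the latter is hard to observe. This section turns that observation into a bound.

**Notations.** For a smoothness constant $\beta$, put

$$\Lambda=\max\Big\{\lambda,\frac1{\eta T}\Big\},\qquad\kappa=\frac\beta\Lambda,\qquad\bar\sigma^2=\sigma^2+\frac B\kappa,\qquad c^*=\frac{n\bar\sigma}{B\sqrt T},\qquad\nu=\frac{\eta\beta\sqrt{T(\sigma^2+B)}}B.$$

The rate $\Lambda$ is the regularization supplied by weight decay or by early stopping. The number $\nu$ bounds the noise injected in any one direction over the whole run, in units of $C/\beta$. By *small steps* we mean that $\nu$ is small. For $\sigma^2\le B$, this asks that $\eta\beta$ be a small multiple of the usual SGD scale $\sqrt{B/T}$.

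**Definition 2.** An example $z$ is $(\beta,\rho)$-regular if $\nabla l(\cdot,z)$ is $\beta$-Lipschitz and $l(\cdot,z)+\frac\rho2\|\cdot\|^2$ is convex.

**Theorem 1.** *Let $1\le B\le n/2$, $\eta\beta\le1/8$ and $\kappa\ge1$. Suppose that every example of $S$ is $(\beta,\rho)$-regular with $0\le\rho\le\Lambda/16$. Let $U$ consist of $c$ arbitrary examples, and set*

$$\gamma=\frac{5c}{c^*}+2\nu,\qquad R=\frac{\gamma c^*C}{n\Lambda}\le\gamma\nu\,\frac C\beta.$$

*Then there are a coupling of $w_T$ and $w_T'$ and an event $\mathcal G$ such that*

$$\Pr[\mathcal G]\ge1-\gamma\qquad\text{and}\qquad\mathbb E\big[\|w_T'-w_T\|^2\mathbf 1_{\mathcal G}\big]\le R^2.$$

The proof is in Appendix A. The dimension does not appear, $S$ need not be random, and every gradient may be clipped at every step.

The term $\sigma^2$ in $\bar\sigma^2$ gives a tolerance of $n\sigma/(B\sqrt T)$, which is the order suggested by privacy accounting when $\sigma\ge1$. The term $B/\kappa$ gives $n/\sqrt{\kappa BT}$. For comparison, the argument that no outlier is ever sampled gives only $n/(BT)$.

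The formula also answers the question of how much noise to apply. Noise below $\sqrt{B/\kappa}$ changes the threshold by at most a factor $\sqrt2$. To tolerate more than $n/\sqrt{\kappa BT}$ outliers, one takes $\sigma$ of order $cB\sqrt T/n$. Theorem 2 shows that, in its range of parameters, less does not suffice.

The displacement $R$ cannot be removed. At $\sigma=0$, an outlier can leave a tiny mark in an otherwise unused coordinate. Such a mark destroys privacy, but it hardly changes an anomaly score.

## 4 Detection guarantees and attacks

### 4.1 Outlier detection and novelty detection

Let $f(w,z)\in[0,1]$ be an anomaly score that is $K$-Lipschitz in $w$, such as a truncated Lipschitz loss.

**Corollary 1.** *Assume the hypotheses of Theorem 1.*

*(a) Let $\mathcal O$ and $\mathcal N$ be sets of examples. Suppose that, with probability at least $1-\gamma_0$, the clean model scores every point of $\mathcal O$ at least $\Gamma$ above every point of $\mathcal N$. Then the contaminated model does so with gap $\Gamma/2$, with probability at least $1-\gamma_0-\gamma-(4KR/\Gamma)^2$.*

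*(b) Let $S\sim\mathcal D^n$. Suppose, as in the UAERM condition of [1], that $|\mathbb Ef(w_T,z)-f(w^*,z)|\le\xi$ for some $w^*$ and all $z$. If $f(w^*,\tilde z)-\mathbb E_{z\sim\mathcal D}f(w^*,z)\ge\Gamma$, then*

$$\mathbb E\big[f(w_T',\tilde z)-\mathbb E_{z\sim\mathcal D}f(w_T',z)\big]\ge\Gamma-2(\xi+\gamma+KR).$$

*In (b), expectations are over both $S$ and training.*

*Proof.* For (a), Markov's inequality gives $\|w_T'-w_T\|\le\Gamma/(4K)$ with probability at least $1-\gamma-(4KR/\Gamma)^2$. On that event, every score moves by at most $\Gamma/4$. For (b), Theorem 1 shows that for each $S$ and $z$ the expected scores differ by at most $\gamma+KR$. Average over $S$. ∎

In (a), $U$ may be any multiset of $c$ points of $\mathcal O$, and the attacker may choose the test point after seeing the model. Part (b) is the counterpart of the loss-gap theorem of [1], with no privacy parameter.

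### 4.2 Neural networks

Consider the logits $m^{-1/2}\sum_{j=1}^m o_j\,\phi(\langle w^{(j)},x\rangle)$ with the cross-entropy loss and any number of classes. The output vectors are fixed, with $\|o_j\|\le1$. The activation satisfies $|\phi'|,|\phi''|\le1$.

**Corollary 2.** *Every example with $\|x\|\le1$ is $(2,\sqrt{2/m})$-regular. Hence the regularity hypothesis of Theorem 1 holds for such clean inputs once $m\ge512/\Lambda^2$.*

*Proof.* The Jacobian of the logits has norm at most 1. So the Gauss–Newton part of the Hessian lies between $0$ and $I/2$. The remainder is block diagonal, and each block has norm at most $\sqrt{2/m}$ because the softmax residual has norm at most $\sqrt2$. ∎

With slightly more negative curvature, a single outlier can change the outcome, however large $c^*$ is.

**Proposition 1.** *Let $w\in\mathbb R$, $w_0=\lambda=\sigma=0$, $C=1$, $B\ge1$ and $\eta\le1/8$, and let $T$ be even. Suppose that $\rho=16\Lambda\log(B/\eta)\le1$. Give every clean example the loss $\rho\cos w$, and one outlier the loss $-w$. Then $w_T=0$, while $w_T'\ge1$ with probability at least $1-e^{-qT/2}-O(\log^2(B/\eta)/T)$.*

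The proof is in Appendix C.

### 4.3 Backdoor attacks above the threshold

Consider softmax regression with three classes and inputs in $\mathbb R^4$ of norm at most 7. The loss is convex, and we may take $\beta=25$. We use $C=2$ and $w_0=0$. The other parameters may depend on $n$.

**Theorem 2.** *There is an absolute constant $\eta_0>0$ with the following property. Suppose that $1\le B\le n/2$, $\eta\le\eta_0$ and $\nu\le1$, and that as $n\to\infty$,*

$$(\lambda\eta T+\log n)^3=o(\eta T),\qquad 1\le c=o\big(n/(\eta T)\big).\tag{2}$$

*In each case below there are a clean set $S$ and an example $\tilde z$ such that inserting $c$ copies of $\tilde z$ has the stated effect.*

*(a) If $c/c^*\to\infty$, then $\|w_T'-w_T\|/R\to\infty$ in probability under every coupling.*

*(b) If $c/(c^*\log n)\to\infty$, then the following hold with probability tending to one.*

- *Every clean example has loss between $0.4$ and $1.4$ under both models.*
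- *The loss of $\tilde z$ exceeds $10$ under $w_T$ and is below $0.01$ under $w_T'$.*
- *After a fixed trigger of norm less than 1 is added to any clean input, class 1 has probability below $0.01$ under $w_T$ and above $0.99$ under $w_T'$.*

*If $\lambda\eta T\ge\log n$, then $\log n$ can be replaced by $\sqrt{\log n}$ in (b). If $BT=O(n)$, then in both parts $S$ can be an i.i.d. sample.*

The proof is in Appendix B. Part (a) shows that $c^*$ is the exact order at which the conclusion of Theorem 1 fails. Part (b) turns this failure into a backdoor that the loss-based detector ranks as the most normal data in the training set.

Since $c^*\le\nu n/(\beta\eta T)$, both parts apply to a nonempty range of $c$ when $\nu\log n\to0$ and $\eta T=o(n)$. A larger budget can be padded with zero inputs.

For example, take one epoch, $B=1$, $\sigma=0$, $\eta T=\log^4n$ and $\lambda=\log^{-3}n$. The tolerance of DP-SGD is then $\sqrt n$ up to logarithmic factors. Without active clipping, or with two classes, it is $n$ up to logarithmic factors (see the end of Appendix A).

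## 5 Related work

Group privacy was used to bound the effect of poisoning by Ma, Zhu and Hsu [4] and in [1]. Recent certificates refine this approach with privacy profiles and $f$-divergences [5, 6]. Bagging and partitioning [7, 8] give certificates because most base models never see an outlier. Theorem 1 concerns a single model that may see every outlier many times, with no added noise. Hong et al. [9] studied clipping and noise as a defense empirically, and Jagielski, Ullman and Oprea [10] designed poisons that survive clipping.

Song et al. [11] showed that for generalized linear models with a scalar output, the clipped gradient is the gradient of another convex loss. They also observed that clipping need not produce such a gradient field in general. Boudou et al. [12] study the loss of monotonicity under clipping and other non-affine aggregation rules. Privacy amplification by iteration [13, 14] relies on Gaussian noise and nonexpansive updates. Kong and Ribero [15] allow clipping, with bounds that still diverge as $\sigma\to0$.

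Our proof borrows several ideas. The co-coercivity estimate is the one behind the stability analysis of Hardt, Recht and Singer [3]. Combining a divergence with a displacement is in the spirit of [13]. Steering two processes together and paying for the steering by a change of measure is the generalized coupling method of Hairer, Mattingly and Scheutzow [16]. Weak convexity of wide shallow networks was used for stability by Richards and Kuzborskij [17]. What we add is to steer through the sampling probabilities, and to bound the cost by the dissipation that convexity supplies.

## 6 Conclusion

For smooth convex losses and small steps, the worst-case tolerance of DP-SGD to outliers is governed by the effective variance $\sigma^2+B/\kappa$. This gives a guarantee for clipping alone and identifies the level at which Gaussian noise begins to help. The matching attack holds under the conditions of Theorem 2.

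Our results do not cover shuffled batches, large $\nu$, or the deep networks used in [1]. They are worst-case statements, and the poisoning rates survived in those experiments are higher than $c^*/n$.

## References

[1] M. Du, R. Jia, D. Song. Robust anomaly detection and backdoor attack detection via differential privacy. arXiv:1911.07116.

[2] M. Abadi et al. Deep learning with differential privacy. CCS 2016.

[3] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML 2016.

[4] Y. Ma, X. Zhu, J. Hsu. Data poisoning against differentially-private learners: attacks and defenses. arXiv:1903.09860.

[5] A. Saxena, J. Schuchardt, Y. Scholten, S. Günnemann. Provable robustness against backdoor attacks via the primal-dual perspective on differential privacy. arXiv:2605.21780.

[6] E. Rose, A. Oprea. A certified robustness framework for backdoor poisoning attacks using $f$-divergences. arXiv:2610.34934.

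[7] J. Jia, X. Cao, N. Z. Gong. Intrinsic certified robustness of bagging against data poisoning attacks. AAAI 2021.

[8] A. Levine, S. Feizi. Deep partition aggregation. ICLR 2021.

[9] S. Hong et al. On the effectiveness of mitigating data poisoning attacks with gradient shaping. arXiv:2002.11497.

[10] M. Jagielski, J. Ullman, A. Oprea. Auditing differentially private machine learning: how private is private SGD? arXiv:2006.07709.

[11] S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading curse of dimensionality in unconstrained private GLMs via private gradient descent. arXiv:2006.06783.

[12] T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123.

[13] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS 2018.

[14] J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. NeurIPS 2022.

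[15] W. Kong, M. Ribero. Privacy of the last iterate in cyclically-traversed DP-SGD on nonconvex composite losses. arXiv:2407.05237.

[16] M. Hairer, J. Mattingly, M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. Probab. Theory Related Fields, 2011.

[17] D. Richards, I. Kuzborskij. Stability and generalisation of gradient descent for shallow neural networks without the neural tangent kernel. NeurIPS 2021.

## A Proof of Theorem 1

Dividing $l,\lambda,\beta,\rho$ by $C$ and multiplying $\eta$ by $C$ leaves the iterates, $\gamma$ and $R$ unchanged. We may therefore take $C=1$. Put

$$r=\frac cn,\qquad x=\frac c{c^*}=\frac{rB\sqrt T}{\bar\sigma},\qquad\theta=\frac{\sigma^2}{\bar\sigma^2},\qquad r_\theta=(1-\theta)r.$$

We construct two auxiliary runs that stay close to each other. We then show that each is close in law to the corresponding true run.

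### A.1 The auxiliary runs

Both runs start at $w_0$. Let $\hat w,\hat w'$ be their current states and let $\Delta=\hat w'-\hat w$. For the clean example $z_i$, let $g_i,g_i'$ be the gradients at $\hat w,\hat w'$. Define

$$\alpha_i=\frac1{\max\{1,\|g_i\|\}},\quad\alpha_i'=\frac1{\max\{1,\|g_i'\|\}},\quad m_i=\min\{\alpha_i,\alpha_i'\},\quad\tau_i=1-\frac{m_i}{\max\{\alpha_i,\alpha_i'\}},$$

and

$$h_i=m_i(g_i'-g_i),\qquad\bar h=\frac1n\sum_ih_i,\qquad H=\frac1n\sum_i\|h_i\|^2.$$

Both runs apply (1), on $S$ and on $S\cup U$ respectively, with the following random inputs.

- For fresh independent uniform variables $V_i\in[0,1]$, the indicators of the clean examples are $b_i=\mathbf 1\{V_i\le qm_i/\alpha_i\}$ and $b_i'=\mathbf 1\{V_i\le qm_i/\alpha_i'\}$.
- The second run samples each outlier independently with probability $q$.
- The first run uses a fresh standard Gaussian $\omega$. The second uses $\omega-\sigma qP/\bar\sigma^2$, where $P$ is the sum of the clipped gradients of all outliers at $\hat w'$. Note that $\|P\|\le c$.

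**Lemma 1.** *Let $Y_i=b_i'\alpha_i'g_i'-b_i\alpha_ig_i$. Conditionally on the past,*

$$\mathbb EY_i=qh_i,\qquad\tau_i\le\|h_i\|,\qquad\mathbb E\|Y_i\|^2\le q(\|h_i\|^2+\|h_i\|),\qquad\langle h_i,\Delta\rangle\ge\frac{\|h_i\|^2}\beta-2\rho\|\Delta\|^2.$$

*Proof.* We drop the index. The first claim is immediate. By symmetry assume $\alpha'\le\alpha$, so that $m=\alpha'$ and $1-\tau=\alpha'/\alpha$. Then

$$\tau=\alpha'(1/\alpha'-1/\alpha)\le\alpha'\|g'-g\|=\|h\|.$$

Expanding both sides verifies the identity

$$\|\alpha'g'-\alpha g\|^2=\alpha\alpha'\|g'-g\|^2+(\alpha'-\alpha)\big(\alpha'\|g'\|^2-\alpha\|g\|^2\big).$$

The last product is nonpositive, because $\alpha$ is nonincreasing and $\alpha\|g\|^2$ is increasing in $\|g\|$. Hence

$$\mathbb E\|Y\|^2=q(1-\tau)\|\alpha'g'-\alpha g\|^2+q\tau\|\alpha'g'\|^2\le q\|h\|^2+q\tau.$$

Finally, $l+\frac\rho2\|\cdot\|^2$ is convex and $(\beta+\rho)$-smooth. Co-coercivity of its gradient gives

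$$\|g'-g\|^2\le(\beta-\rho)\langle g'-g,\Delta\rangle+\beta\rho\|\Delta\|^2\le\beta\langle g'-g,\Delta\rangle+2\beta\rho\|\Delta\|^2.$$

Multiply by $m/\beta$ and use $m^2\le m\le1$. ∎

### A.2 An energy inequality

**Lemma 2.** *Let $\Omega=5\kappa r_\theta^2+\eta\beta r/B+(\eta\beta/B)^2$. Then*

$$\mathbb E\|\Delta_t\|^2\le\frac{2\Omega}{\beta\Lambda}\quad(t\le T),\qquad\sum_{t<T}\mathbb EH_t\le2T\Omega.$$

*Proof.* The Gaussian vector $\omega$ cancels in the difference of the runs. Its shift removes a fraction $\theta$ of the mean contribution of the outliers. The next difference is therefore

$$\Delta_+=(1-\eta\lambda)\Delta-\eta\Big(\bar h+\frac{(1-\theta)P}n\Big)-\eta N,$$

where $N$ is a sum of conditionally independent centered terms. By Lemma 1 and Cauchy–Schwarz, $\mathbb E\|N\|^2\le(H+\sqrt H+r)/B$. We also have $\|\bar h\|^2\le H$ and $\eta\lambda\le\eta\beta\le1/8$. So, conditionally on the past,

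$$\mathbb E\|\Delta_+\|^2\le(1-\eta\lambda+4\eta\rho)\|\Delta\|^2-\frac{7\eta}{4\beta}H+2\eta r_\theta\|\Delta\|+2\eta^2(H+r_\theta^2)+\frac{\eta^2}B(H+\sqrt H+r).$$

Now use $B\ge1$, $4\rho\le\Lambda/4$, $3\eta^2\le3\eta/(8\beta)$ and $2\eta\le1/\Lambda$, together with

$$2r_\theta\|\Delta\|\le\frac\Lambda4\|\Delta\|^2+\frac{4r_\theta^2}\Lambda,\qquad\frac{\eta^2\sqrt H}B\le\frac{\eta H}{4\beta}+\frac{\eta^3\beta}{B^2}.$$

The result is

$$\mathbb E\|\Delta_+\|^2+\frac\eta\beta H\le\Big(1-\eta\lambda+\frac{\eta\Lambda}2\Big)\|\Delta\|^2+\frac\eta\beta\Omega.\tag{3}$$

If $\Lambda=\lambda$, the factor in parentheses is $1-\eta\Lambda/2$, and the first claim follows from $\Delta_0=0$. Otherwise the factor is at most $1+1/(2T)$, so $\mathbb E\|\Delta_t\|^2\le\sqrt e\,T\eta\Omega/\beta\le2\Omega/(\beta\Lambda)$. Summing (3) over $t$ and inserting the first claim gives the second. ∎

Let $y=\eta\beta/(B\sqrt\kappa)$. The definitions give $y\le\nu c^*/n$. Since $\kappa\ge1$ and $r_\theta\le r$,

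$$\mathbb E\|\Delta_T\|^2\le\frac{10r^2+2ry+2y^2}{\Lambda^2}\le\Big(\frac{4r+2y}\Lambda\Big)^2\le R^2.\tag{4}$$

Moreover $c^*/(n\Lambda)\le\eta\sqrt T\,\bar\sigma/B\le\nu/\beta$, which is the stated bound on $R$.

### A.3 The change of measure

Each auxiliary run is the same function of its indicators and Gaussian vectors as the corresponding true run. Let $D$ and $D'$ be the KL divergences of the two auxiliary input sequences from the true product laws. By the chain rule and convexity of KL divergence, each is at most the expected sum of its one-step divergences conditioned on the joint past of both runs.

At each step, example $i$ has sampling probability $q$ in one run and $q(1-\tau_i)$ in the other. Bounding KL by $\chi^2$, its contribution to $D+D'$ is at most $q\tau_i^2/(1-q)\le2q\|h_i\|^2$. The Gaussian shift contributes at most $\sigma^2q^2c^2/(2\bar\sigma^4)$ per step. Hence

$$D+D'\le2B\sum_{t<T}\mathbb EH_t+\frac{\theta x^2}2\le4BT\Omega+\frac{\theta x^2}2.$$

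Using $1-\theta=B/(\kappa\bar\sigma^2)$ and $\bar\sigma^2\le\sigma^2+B$, we find

$$BT\kappa r_\theta^2=(1-\theta)x^2,\qquad T\eta\beta r\le x\nu,\qquad T\eta^2\beta^2/B\le\nu^2.$$

Thus $D+D'\le20x^2+4x\nu+4\nu^2\le\gamma^2$.

Couple each true output maximally with its auxiliary output. By Pinsker's inequality, the event $\mathcal G=\{w_T=\hat w_T,\ w_T'=\hat w_T'\}$ fails with probability at most $\sqrt{D/2}+\sqrt{D'/2}\le\sqrt{D+D'}\le\gamma$. Together with (4), this proves the theorem. ∎

**When clipping is inactive.** If no clean gradient is ever clipped, then every $\tau_i$ is zero. Omit the Gaussian shift, which replaces $r_\theta$ by $r$. The auxiliary runs are then the true runs, and (4) holds for every $c$ with no exceptional event. By [11], the same applies to convex generalized linear models with a scalar output, including binary logistic regression. On the data of Theorem 2, clipping is inactive at $C=10$, and then $R=O(r\eta T)=o(1)$. So the attack fails without clipping.

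## B Proof of Theorem 2

The clean data will carry a faint trace of the trigger features. Clipping makes one direction of the trigger weights unstable, and the sampling noise in that direction is small because the trace is faint. The outliers carry the trigger at full strength and decide which way the instability develops. All implied constants in this appendix are absolute.

### B.1 An unstable direction

Let $V=\{u\in\mathbb R^3:u_1+u_2+u_3=0\}$ and $\bar e_k=e_k-\frac13\mathbf 1$. Then $\|\bar e_k\|^2=2/3$, and $\sum_k\bar e_k\bar e_k^\top$ is the identity $I$ of $V$. We identify $\mathbb R^4$ with $V\times V$.

Adding a multiple of $\mathbf 1$ to the logits changes neither losses nor gradients. We project such components out of the weights, which can only decrease distances. A model is then a pair $(A,Z)$ of linear maps on $V$, with the Frobenius norm. On input $(x_1,x_2)$ its logits are $u=Ax_1+Zx_2$. The gradient for label $y$ is $(p(u)-e_y)(x_1^\top,x_2^\top)$, where $p$ is the softmax.

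Put $b=(3,2,-5)$, $A^*=(\log2)I$ and $u^*=A^*b$, so that $p(u^*)\propto(8,4,1/32)$. For small $\mu\ge0$, let

$$G_\mu(u)=\mathrm{clip}_{2/\sqrt{38+\mu^2}}\big(p(u)-e_1\big).$$

This is the clipped residual for label 1 and an input of squared norm $38+\mu^2$. It is bounded and 1-Lipschitz, and $\|G_\mu-G_0\|=O(\mu^2)$ everywhere. Since $1-p_1(u^*)>1/3>2/\sqrt{38}$, clipping is active on a fixed neighborhood of $u^*$. There $G_0$ is smooth and $G_\mu=\sqrt{38/(38+\mu^2)}\,G_0$. Let $J:V\to V$ be the Jacobian of $G_0$ at $u^*$.

Below, $\Pi$ ranges over the six permutation matrices, acting on $V$.

**Lemma 3.** *There are a unit vector $v\in V$ and a number $j_0>0$ such that*

$$\mathcal J(Z)=\frac16\sum_\Pi\Pi J\Pi^\top Z\,\Pi vv^\top\Pi^\top$$

*is self-adjoint, satisfies $\mathcal J(I)=-j_0I$, and is positive definite on $I^\perp$.*

*Proof.* The residual $p(u)-e_1$ is a positive multiple of $(-2,1+s,1-s)$, where $s=\tanh((u_2-u_3)/2)$. So near $u^*$ the map $G_0$ depends only on $u_2-u_3$. Hence $J=\mathbf t\,\mathbf n^\top$ with $\mathbf n=e_2-e_3$ and some $\mathbf t\in V$. The function $\langle\mathbf n,G_0\rangle$ is a positive constant times $s/\sqrt{3+s^2}$, which has a positive derivative. Thus $\operatorname{tr}J=\langle\mathbf t,\mathbf n\rangle>0$.

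Since $\|G_0\|$ is locally constant, $\mathbf t$ is orthogonal to $G_0(u^*)$. The vector $\mathbf n$ is not, because $s\ne0$ at $u^*$. So $\mathbf t$ and $\mathbf n$ are linearly independent, and some unit $v$ has $v^\top Jv=\langle v,\mathbf t\rangle\langle v,\mathbf n\rangle<0$.

The operator $\mathcal J$ commutes with conjugation by permutations. Under this action, the linear maps on $V$ split orthogonally into the multiples of $I$, the multiples of a quarter turn $Q$, and the traceless symmetric maps. These are the three distinct absolutely irreducible representations of $S_3$. By Schur's lemma, $\mathcal J$ is a scalar on each.

The first scalar is $\frac12v^\top Jv<0$, and we call it $-j_0$. The second is $\frac12(Qv)^\top J(Qv)=\frac12(\operatorname{tr}J-v^\top Jv)>0$. The trace of $\mathcal J$ equals $\operatorname{tr}J$, so the third is $\frac14\operatorname{tr}J>0$. ∎

### B.2 The data

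Let $r=c/n$. Let $m_0$ be a small absolute constant, and let $L\in[1,4\log n]$ be a parameter. Put

$$\zeta=\frac LT,\qquad\mu^2=\frac{\lambda+\zeta/\eta}{m_0j_0},\qquad a_t=\frac{\eta r}\zeta(1+\zeta)^t.$$

The distribution $\mathcal D$ has three parts.

1. *Anchors*, of mass $1-2m_0$. The input is $(\bar e_k,0)$ with $k$ uniform. The label has distribution $\frac13\mathbf 1+(\frac14+\psi)\bar e_k$, with $\psi$ chosen below.
2. *Amplifiers*, of mass $m_0$. The input is $(\Pi b,\pm\mu\Pi v)$, with $\Pi$ and the sign uniform and independent. The label $y$ is given by $e_y=\Pi e_1$.
3. *Counterweights*, of mass $m_0$. The input is $(0,-\frac{9r}{16m_0}\bar e_1)$ and the label is 1.

The outlier $\tilde z$ has input $(\bar e_2,\bar e_1)$ and label 1. The trigger is $(0,\bar e_1)$. Let $d$ be the $\ell_1$ distance between $\mathcal D$ and the empirical distribution of $S$, which we take to be supported on the atoms of $\mathcal D$.

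Condition (2) and $\nu\le1$ imply

$$\mu\to0,\qquad\eta T\mu^3\to0,\qquad\lambda,\ \ \frac\zeta\eta,\ \ \frac1{\eta T},\ \ r,\ \ \frac{\eta(\sigma^2+B)}{B^2}\ =\ O(\mu^2).\tag{5}$$

For large $n$, all inputs have norm at most 7. Residuals have norm at most $\sqrt2$, so only the amplifiers are ever clipped.

Let $F_1(A)$ be the mean gradient of the anchors, and set

$$F_2(A)=\frac16\sum_\Pi\Pi\,G_0(\Pi^\top A\Pi b)(\Pi b)^\top,\qquad F=(1-2m_0)F_1+m_0F_2.$$

We have $F_1(A^*)=-\frac\psi3I$. The map $F_2(A^*)$ is invariant under conjugation, so it is also a multiple of $I$. We choose $\psi=O(m_0)$ so that $F(A^*)=0$.

Write $X=A-A^*$ and $\chi=\min\{1,\|X\|\}$. The Hessian of the anchor risk is positive definite everywhere and does not depend on $\psi$. Compactness on $\|X\|\le1$ and convexity along rays show that $\langle F_1(A)-F_1(A^*),X\rangle$ is at least a positive constant times $\chi\|X\|$. Both $F_1$ and $F_2$ are bounded and Lipschitz. So we can fix $m_0$ small enough that the label distributions are valid and, for some $k_0>0$,

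$$\langle F(A),X\rangle\ge k_0\chi\|X\|,\qquad\|F(A)\|=O(\chi).\tag{6}$$

### B.3 The dynamics

**Lemma 4.** *Suppose that $L\to\infty$, $a_T\le80$, $\mu d=o(r)$, and*

$$L(\sigma^2+B\mu^2)=o(TB^2r^2).\tag{7}$$

*Then, in probability, $A_T\to A^*$ in both runs. Moreover $Z_T/a_T\to-\frac3{16}I$ in the clean run, and $Z_T/a_T\to\frac3{16}I$ in the contaminated run.*

*Proof.* Consider either run. Let $\tau$ be the first $t$ with $\|Z_t\|>3a_t$, or $T$ if there is none. For $t<\tau$ we have $\|Z_t\|=O(1)$. Note also that $d=o(\mu)$ by (5).

*Step 1: the first block.* For $t<\tau$, the conditional mean of $X_{t+1}$ is

$$(1-\eta\lambda)X_t-\eta F(A_t)+O(\eta\mu).$$

The error collects $\lambda A^*$, the trigger features of the amplifiers, the frequency error $d$, and the outliers. The conditional variance is $O(\eta^2(\sigma^2+B)/B^2)=O(\eta\mu^2)$.

For large $n$, a term $O(\mu\|X\|)$ is at most $\frac{k_0}4\chi\|X\|+O(\mu^2)$. This follows from $\mu\to0$ if $\|X\|\ge1$, and from the AM–GM inequality otherwise. So for small enough $\eta_0$, (6) gives, conditionally on the past,

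$$\mathbb E\|X_{t+1}\|^2\le\|X_t\|^2-\tfrac12k_0\eta\chi_t^2+O(\eta\mu^2)\qquad(t<\tau).\tag{8}$$

Sum this inequality, use $1/\eta=O(T\mu^2)$, and apply Cauchy–Schwarz:

$$\mathbb E\sum_{t<\tau}\chi_t^2=O(T\mu^2),\qquad\mathbb E\sum_{t<\tau}\chi_t=O(T\mu).\tag{9}$$

*Step 2: linearizing the second block.* Under $\mathcal D$, the amplifiers contribute the mean clipped $Z$-gradient

$$\frac{m_0\mu}6\sum_\Pi\Pi\,\frac{G_\mu(u_\Pi+h_\Pi)-G_\mu(u_\Pi-h_\Pi)}2\,(\Pi v)^\top,\qquad u_\Pi=\Pi^\top A\Pi b,\quad h_\Pi=\mu\Pi^\top Z\Pi v.$$

For $\|Z\|=O(1)$, the inner fraction equals $Jh_\Pi+O((\chi+\mu)\|h_\Pi\|)$. This follows from smoothness near $u^*$ when $\chi$ is below a small constant, and from the Lipschitz bound otherwise. Hence, for $t<\tau$,

$$Z_{t+1}=\mathcal MZ_t+\eta r\Phi_t+\eta E_t+N_t,\qquad\mathcal M=(1-\eta\lambda)\,\mathrm{Id}-\eta m_0\mu^2\mathcal J.$$

The terms are as follows.

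- By Lemma 3 and the choice of $\mu$, $\mathcal M$ has eigenvalue $1+\zeta$ on $I$. For large $n$, its other eigenvalues lie in $[0,1]$.
- The error satisfies $\|E_t\|=O(\mu^2\|Z_t\|(\chi_t+\mu)+\mu d)$.
- The noise $N_t$ is a martingale difference. At every step its conditional variance is $O(\eta^2(\sigma^2+B\mu^2)/B^2)$. Indeed, clean $Z$-gradients are $O(\mu)$, and the expected number of outliers in a batch is $Br=O(B\mu^2)$.
- The term $r\Phi_t$ is minus the mean $Z$-gradient of the counterweights and of the outliers, if present. It satisfies $\|\Phi_t\|\le2$ and $\Phi_t=\Phi^*+O(\chi_t+\|Z_t\|)$, where $\Phi^*$ is the value at $(A^*,0)$.

The counterweights contribute $-\frac9{16}\cdot\frac23=-\frac38$ to $\operatorname{tr}\Phi^*$. The outliers contribute $1-p_1(A^*\bar e_2)=\frac34$. So $\operatorname{tr}\Phi^*$ is $-\frac38$ in the clean run and $\frac38$ in the contaminated run.

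*Step 3: the stopping time is $T$.* Put $\hat{\mathcal M}=\mathcal M/(1+\zeta)$. For $t\le\tau$,

$$\frac{Z_t}{a_t}=\sum_{s<t}\frac{\zeta\,\hat{\mathcal M}^{\,t-1-s}}{(1+\zeta)^{s+1}}\Big(\Phi_s+\frac{E_s}r+\frac{N_s}{\eta r}\Big).\tag{10}$$

The terms $\Phi_s$ contribute at most 2 in norm. Since $\|Z_s\|\le3a_s$, the terms $E_s$ contribute at most

$$O\Big(\eta\mu^2\sum_{s<\tau}(\chi_s+\mu)+\frac{\mu d}r\Big).$$

By (9) and (5), this has expectation $O(\eta T\mu^3)+o(1)=o(1)$.

For the noise, consider the martingale $M_t=\frac\zeta{\eta r}\sum_{s<t}(1+\zeta)^{-s-1}N_s$. By (7),

$$\mathbb E\|M_T\|^2=O\Big(\frac{\zeta(\sigma^2+B\mu^2)}{B^2r^2}\Big)=o(1).$$

The eigenvalues of $\hat{\mathcal M}$ lie in $[0,1]$. On each eigenspace, summation by parts therefore bounds the noise contribution to (10) by $2\max_{s\le T}\|M_s\|$. This tends to zero in probability by Doob's inequality.

With probability tending to one, we conclude that $\|Z_t\|<3a_t$ for all $t\le\tau$. On that event $\tau=T$.

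*Step 4: the limits.* Take $t=T$ in (10). Replacing each $\Phi_s$ by $\Phi^*$ costs $O(\zeta\sum_{s<\tau}\chi_s+\eta rT)$. This tends to zero in probability by (9), (5) and (2).

In the remaining sum, the component along $I$ is $(1-(1+\zeta)^{-T})\frac12(\operatorname{tr}\Phi^*)I$. The orthogonal component has norm at most $2L(1+\zeta)^{-T}$. Since $\zeta\le1$ for large $n$, we have $(1+\zeta)^T\ge2^L$. This proves the claim about $Z_T$.

For $A_T$, let $T_1=\lceil1/(\eta\mu)\rceil$, which is at most $T$ for large $n$. By (9), some deterministic $t_0\in[T-T_1,T)$ satisfies

$$\mathbb E\big[\chi_{t_0}^2\mathbf 1\{t_0<\tau\}\big]=O(\eta T\mu^3)=o(1).$$

Thus $X_{t_0}\to0$ in probability. On $\{t_0<\tau\}$, (8) bounds the conditional expectation of $\|X_\tau\|^2$ by $\|X_{t_0}\|^2+O(\mu)$. The conditional Markov inequality now gives $X_T\to0$ in probability. ∎

### B.4 Choice of parameters

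Choose $S$ by rounding the frequencies of the at most 22 atoms of $\mathcal D$. Then $d=O(1/n)$, so $\mu d=o(r)$.

Alternatively, suppose that $BT=O(n)$ and draw $S$ i.i.d. from $\mathcal D$. Then (7) gives $\mu/\sqrt n=o(r)$, while $\mathbb Ed=O(n^{-1/2})$. So Lemma 4 applies conditionally on an event of probability tending to one.

We have $\mu^2=O(L/\kappa)$, so (7) holds whenever $Lc^*/c\to0$. If $\lambda\eta T\ge\log n$, then $\mu^2=O(1/\kappa)$, and $\sqrt L\,c^*/c\to0$ suffices. Also,

$$\eta rT\,\frac{2^L}L\le a_T\le\eta rT\,\frac{e^L}L,\qquad\eta rT\to0.$$

*Part (a).* Let $L\to\infty$ so slowly that $Lc^*/c\to0$ and $a_T\to0$. By Lemma 4, the two models are at distance at least $a_T/3$ with probability tending to one, under any coupling. On the other hand, $R=O(r/\Lambda)=O(\eta rT)=o(a_T)$.

*Part (b).* At $L=1$ we have $a_T\to0$. At $L=4\log n$ we have $a_T\to\infty$, since $r\ge1/n$ and $\eta T\ge\log n$. By continuity, some $L$ in between gives $a_T=80$. This $L$ tends to infinity because $\eta rT\to0$.

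By Lemma 4, the clean model converges to $(A^*,-15I)$ and the contaminated model to $(A^*,15I)$. In both cases, the loss of each clean example converges to one of $\log2$, $\log4$, $\log3$ and $\log(385/256)$. All four lie strictly between $0.4$ and $1.4$. The loss of $\tilde z$ converges to $\log(1+3e^{15})$ under the clean model and to $\log(1+3e^{-15})$ under the contaminated one.

The limiting logits of a clean input differ from one another by at most $8\log2<6$. The trigger shifts the logit of class 1 relative to the others by $-15$ under the clean model and by $+15$ under the contaminated one. Since $2e^{-9}<0.01$, the last claim follows. ∎

## C Proof of Proposition 1

No gradient is clipped, and the clean run stays at 0. Let $N_t$ be the number of clean examples in batch $t$, let $b_t$ be the indicator of the outlier, and put $u_t=\eta\rho N_t/B$. The contaminated run satisfies

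$$w_{t+1}'=w_t'+u_t\sin w_t'+\eta b_t/B.$$

Consider three events.

- The outlier is sampled in the first $T/2$ steps. This fails with probability at most $e^{-qT/2}$.
- Every $u_t$ is at most 1. Since $\mathbb EN_t^2\le2B^2$, this fails with probability at most $2T\eta^2\rho^2=O(\log^2(B/\eta)/T)$.
- $\sum_{t\ge T/2}N_t\ge BT/4$. By Chebyshev's inequality, this fails with probability at most $8/(BT)$.

Assume all three. The iterate does not decrease while it is in $[0,\pi]$, and no step lowers it by more than 1. So once it reaches 1, it never falls below 1.

Suppose that it never reaches 1. Then $w_{T/2}'\ge\eta/B$, and $w_{t+1}'\ge(1+u_t/2)w_t'\ge e^{u_t/4}w_t'$ at every step. It follows that $w_T'\ge(\eta/B)e^{\eta\rho T/16}=1$, a contradiction. ∎
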